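\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\E}{{\mathbb E}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\sech}{\mathop{\rm sech}\nolimits}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Survey propagation at large connectivity: the exact dynamical transition of a biased Sourlas code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far finite temperature survey propagation can move the dynamical transition of a biased $3$-spin Sourlas code, and which value of the replica symmetry breaking parameter $m$ moves it furthest. We answer both questions rigorously for large connectivity $k$, with a fraction $\kappa/(k-1)$ of biased bits. The code length tends to infinity first, and the surveys are computed exactly and in parallel from a symmetric, nondegenerate initial condition. We show that survey propagation at inverse temperature $\beta$ follows the belief propagation update at inverse temperature $m\beta$, with a mean error of at most $e^{-c\sqrt{k}}$ in each iteration. We then locate the transition for every $m\in(0,1]$, in terms of the Green function of the Mandelbrot set. When $\beta$ and $\kappa$ are large enough, a single value of $m$, independent of the channel noise, retrieves the message up to the noise level beyond which all local decoders fail. Belief propagation at the same temperature fails strictly earlier.
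\end{abstract}
\pacs{89.70+c, 89.90+n, 05.50+q}

\section{Introduction}

Decoding a Sourlas code \cite{Sourlas,Vicente} amounts to computing the local magnetizations of a diluted spin glass. The best temperature at which to do so is the Nishimori temperature, which is set by the channel noise \cite{Nishimori}. A receiver who underestimates the noise works at a lower temperature, where belief propagation (BP) may lose the message although the data determine it well. The noise level at which this begins is the dynamical transition of the decoder.

Migliorini and Saad \cite{MS} found for low density parity check codes that one step of replica symmetry breaking (1RSB) moves this transition to higher noise. Wemmenhove and Kappen \cite{WK} turned the finite temperature 1RSB cavity equations \cite{MP} into a decoder, a finite temperature form of survey propagation (SP) \cite{MPZ}, and tested it on a biased code with $3$-spin interactions. For small values of the replica symmetry breaking parameter $m$ their decoder remained in a glassy state. As $m$ was raised it dropped into the retrieval state, also on instances where BP failed. These experiments leave open how large the gain can be, which values of $m$ produce it, and whether a good $m$ can be chosen without knowing the noise.

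The closest later work concerns dense models. Hatchett and Kabashima \cite{HK} related time averaged BP to SP with $m=0$. They argued that the latter is never worse than BP for densely connected $2$-spin codes, and noted that they could not treat sparse graphs. Antenucci \emph{et al} \cite{AKUZ} derived a state evolution for an approximate form of SP in low rank matrix estimation, and observed numerically that a tuned Parisi parameter can restore the Bayes optimal error; see also \cite{SLL}. We know of no earlier determination of the SP threshold of a sparse code as a function of $m$, nor of a proof that it exceeds the threshold of BP.

In this paper we obtain both for the code of \cite{WK} at large connectivity. First we prove that the surveys freeze, so that SP acts as BP at the higher temperature $1/(m\beta)$. Frozen 1RSB solutions with such an effective temperature are familiar from codes with hard constraints \cite{Montanari}. Here the constraints are soft, and the point is that freezing is produced by the iteration and persists at all times. Next we solve the resulting dynamics. The overlap with the message and the mean square of the beliefs each follow a quadratic map, and the outcome depends on which escapes faster. The Bayes optimal case, where the two maps coincide, is analogous to spiked tensor estimation with side information \cite{RM,Lesieur}. Away from it, the transition is determined by comparing two escape rates.

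The results have the following scope.
\begin{itemize}
\item The code length tends to infinity at fixed connectivity and fixed number of iterations. The bounds obtained in this limit are uniform in the number of iterations.
\item The connectivity must exceed a constant that depends on the other parameters, including the distance to the phase boundaries. The value $k=4$ simulated in \cite{WK} is not covered.
\item Surveys are exact distributions, rather than finite samples, and are updated in parallel without damping.
\end{itemize}

In sections \ref{model} and \ref{methods} we describe the code and the algorithms. Section \ref{freezing} contains the reduction of SP to BP, and section \ref{transition} the phase diagram. The supporting estimates are derived in the appendices.

\section{The $3$-spin model as a biased code}
\label{model}

There are $N$ sites and $kN/3$ interactions $\nu=(\nu_1,\nu_2,\nu_3)$, joined by a uniformly random matching of sockets so that each site has $k$ interactions. We write $n=k-1$. The biases $\theta_i$ are independent, equal to $\pm\theta$ with probability $\delta/2$ each and to $0$ otherwise, where $\theta>0$. The channel noise is $p\in(0,\frac12)$, and
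\begin{equation}
\beta_p=\frac12\log\frac{1-p}{p}.
\end{equation}
Message bits $\xi_i=\pm1$ are drawn independently with weights $e^{\beta_p\theta_i\xi_i}$. The received bit $J_\nu$ is $\xi_{\nu_1}\xi_{\nu_2}\xi_{\nu_3}$, flipped independently with probability $p$. The decoder knows the graph, the $J_\nu$ and the $\theta_i$, and works at inverse temperature $\beta\in(0,\infty)$ with
\begin{equation}
H(\sigma)=-\sum_\nu J_\nu\sigma_{\nu_1}\sigma_{\nu_2}\sigma_{\nu_3}-\sum_i\theta_i\sigma_i .
\end{equation}
For $\beta=\beta_p$ the Boltzmann measure is the posterior distribution of the message.

\section{The methods}
\label{methods}

\subsection{Survey propagation and belief propagation}

We describe a cavity field $h$ by $x=\tanh\beta h$, so a survey is a probability distribution $P$ on $[-1,1]$. To update the survey that site $i$ sends to one of its interactions, consider its other $n$ interactions $\nu$. For each of them draw $x_\nu$ and $x'_\nu$ independently from the surveys sent by the two remaining sites, and put
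\begin{equation}
\fl v_\nu=J_\nu x_\nu x'_\nu\tanh\beta,\qquad z_\pm=e^{\pm\beta\theta_i}\prod_\nu(1\pm v_\nu),\qquad z=z_++z_- .
\end{equation}
With $\langle\cdot\rangle$ the average over these draws, the new survey is defined by
\begin{equation}
\int F\,{\rm d}P_{\rm new}=\frac{\langle z^mF((z_+-z_-)/z)\rangle}{\langle z^m\rangle}
\label{sp}
\end{equation}
for all bounded $F$. This is the iteration of \cite{MP,WK}, with $z=e^{-\beta\Delta F}$. We take $m\in(0,1]$. All surveys start from a fixed distribution $P_0$ that is symmetric under $x\to-x$ and is not concentrated at $0$.

The magnetization and the softness of a survey are
\begin{equation}
X=\int x\,{\rm d}P,\qquad f=\int(1-x^2)\,{\rm d}P .
\end{equation}
A survey with $f=0$ is frozen. The belief at a site is obtained from (\ref{sp}) using all $k$ interactions. Its magnetization is denoted by $\hat X$, and the decoded bit is $\sgn\hat X$, with ties broken at random.

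For $m=1$, equation (\ref{sp}) gives $X_{\rm new}=\langle z_+-z_-\rangle/\langle z\rangle$. This is exactly the BP update at inverse temperature $\beta$, started from zero, as noted for instance in \cite{HK}. Every statement about SP below therefore includes BP.

\subsection{Density evolution}

After the gauge transformation $\sigma_i\to\xi_i\sigma_i$ the message is all $+1$. Put
\begin{equation}
\fl y=m\beta,\quad \tau=\tanh y,\quad \tau_\theta=\tanh y\theta,\quad r=\tanh\beta_p,\quad r_\theta=\tanh\beta_p\theta .
\end{equation}
The couplings are now independent signs of mean $r$. The fields are independent copies of a variable $\Theta$ that equals $\pm\theta$ with probability $\delta(1\pm r_\theta)/2$ and is $0$ otherwise.

For fixed $t$ and $N\to\infty$, all but a vanishing fraction of the neighbourhoods of depth $t$ are trees. Averages over sites after $t$ iterations converge in probability to expectations $\E$ on the tree, where the incoming surveys are independent and identically distributed \cite{RU}. We work in this limit throughout. Let $X_t$, $f_t$ and $\hat X_t$ be the random quantities after $t$ iterations, and define
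\begin{equation}
M_t=\E X_t,\qquad Q_t=\E X_t^2,\qquad A_t=\sup_{j\ {\rm odd}}\frac{|\E X_t^j|}{j}.
\label{order}
\end{equation}
Hats denote the same quantities for beliefs. Thus $\hat M_t$ is the overlap of the beliefs with the message, and $\rho_t=(1-\E\sgn\hat X_t)/2$ is the bit error rate.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\beta,m,\theta,p,P_0$ and, in section \ref{transition}, on $\kappa$. They never depend on $k$ or $t$.

\subsection{One step of belief propagation}

Let $X$ be any random variable in $[-1,1]$, with $M,Q,A$ as in (\ref{order}). One step of BP at inverse temperature $y$ produces
\begin{equation}
\fl Y=\tanh S,\qquad S=y\Theta+\sum_\nu w_\nu,\qquad w_\nu=\tanh^{-1}(\tau J_\nu X_\nu X'_\nu),
\label{bp}
\end{equation}
where $X_\nu,X'_\nu$ are independent copies of $X$. The sum has $n$ terms for a message and $n+1$ for a belief. The width of the field $S$ is measured by $\lambda=\sqrt n\,Q$. The following estimates are proved in \ref{appstep}.

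\begin{lemma}
\label{step}
For $n\ge2$, uniformly in $\delta\in[0,1]$ and in the law of $X$:
\begin{itemize}
\item[(a)] $\E w_\nu\ge r\tau M^2$ and $\E Y\ge c\min\{1,\,nM^2/(1+\lambda)\}$.
\item[(b)] $|\E Y^j|\le Cj\,(\delta+nA^2)/(1+\lambda)$ for all odd $j$.
\item[(c)] $c\min\{1,\,\delta+\lambda^2\}\le\E Y^2\le C(\delta+\lambda^2+n^2M^4)$.
\item[(d)] $1-\E Y^2\le C/(1+\lambda)$. Moreover, either $\E Y\ge3/4$ or $1-\E Y^2\ge c/(1+\lambda)$.
\item[(e)] If the sum has $n$ terms and $n\delta$, $n|M|$, $nQ$ are bounded, then
\[
0\le\E Y\le\delta r_\theta\tau_\theta+nr\tau M^2+O(n^{-2}),
\]
\[
\E Y^2\le\delta\tau_\theta^2+n\tau^2Q^2+O(n^{-3/2}).
\]
\end{itemize}
\end{lemma}

\section{Finite temperature survey propagation at large connectivity}
\label{freezing}

Let $Y_t$ be the result of applying the BP rule (\ref{bp}) to the magnetizations of the surveys that enter a site at time $t$, with the same couplings and field. The first result holds for any fraction of biased bits.

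\begin{theorem}
\label{thmfreeze}
Fix $\beta,m,\theta,p$ and $P_0$. There are $c>0$ and $k_0$ such that for all $k\ge k_0$, all $\delta\in[0,1]$ and all $t\ge0$,
\begin{equation}
\E f_{t+1}\le e^{-c\sqrt k},\qquad \E|X_{t+1}-Y_t|\le e^{-c\sqrt k}.
\end{equation}
The same bounds hold for beliefs.
\end{theorem}

The reason is that $z^m$ is close to $z_+^m+z_-^m$ unless $z_+$ and $z_-$ are comparable, and the reweighting makes that event rare. To quantify this, define for given incoming surveys
\begin{eqnarray}
L^\pm_\nu=\langle(1\pm v_\nu)^m\rangle,\qquad \tilde w_\nu=\frac12\log\frac{L^+_\nu}{L^-_\nu},\qquad \tilde S=y\theta_i+\sum_\nu\tilde w_\nu,\\
B_\nu=\frac{\langle(1-v_\nu^2)^{m/2}\rangle}{(L^+_\nu L^-_\nu)^{1/2}},\qquad W=\min\Big\{\prod_\nu B_\nu,\ e^{-2\tilde S}\Big\}.
\end{eqnarray}
Note that $|\tilde w_\nu|\le y$, and that $B_\nu\le1$ by the Cauchy--Schwarz inequality.

\begin{lemma}
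\label{spstep}
For arbitrary incoming surveys,
\begin{equation}
|X_{\rm new}-\tanh\tilde S|\le4W,\qquad f_{\rm new}\le8W.
\label{sp1}
\end{equation}
If the two surveys entering $\nu$ have magnetizations $X,X'$ and softnesses $f,f'$, then
\begin{equation}
\fl |\tilde w_\nu-w_\nu|+\Big|B_\nu-[1+(1-X^2X'^2)\sinh^2y]^{-1/2}\Big|\le C(f+f').
\label{sp2}
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $z_{\min}$ be the smaller of $z_\pm$, and let $s\in(0,1]$ be the ratio of the smaller to the larger. Since $m\le1$,
\[
1\le(1+s)^m\le1+s^m,\qquad 1-2s^m\le(1-s)(1+s)^{m-1}\le1 .
\]
With $x=(z_+-z_-)/z$ it follows that
\[
|z^m-(z_+^m+z_-^m)|\le z_{\min}^m,\qquad |xz^m-(z_+^m-z_-^m)|\le z_{\min}^m .
\]
Also $(1-x^2)z^m\le4z_{\min}z^{m-1}\le4z_{\min}^m$.

Put $Z_\pm=\langle z_\pm^m\rangle=e^{\pm y\theta_i}\prod_\nu L_\nu^\pm$. Then $(Z_+-Z_-)/(Z_++Z_-)=\tanh\tilde S$ and $\langle z^m\rangle\ge(Z_++Z_-)/2$. Hence (\ref{sp1}) holds with $W$ replaced by $\langle z_{\min}^m\rangle/(Z_++Z_-)$. This ratio is at most $Z_-/Z_+=e^{-2\tilde S}$. It is also at most $\langle(z_+z_-)^{m/2}\rangle/(Z_+Z_-)^{1/2}=\prod_\nu B_\nu$. This proves (\ref{sp1}).

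If both incoming surveys are frozen, then $v_\nu=\pm\tanh\beta$, and
\[
L_\nu^\pm=\frac{\cosh y\pm J_\nu XX'\sinh y}{\cosh^m\beta},\qquad \langle(1-v_\nu^2)^{m/2}\rangle=\frac1{\cosh^m\beta}.
\]
The left side of (\ref{sp2}) then vanishes. In general, replace each draw $x$ by a random sign of conditional mean $x$. This freezes the survey, preserves $X$, and moves $x$ by $f$ on average. The functions $(1\pm v)^m$ and $(1-v^2)^{m/2}$ are Lipschitz and bounded away from zero for $|v|\le\tanh\beta$, which gives (\ref{sp2}).
\proofend

\noindent{\it Proof of theorem \ref{thmfreeze}.}
Let $\epsilon_t=\E W$ in the step from $t$ to $t+1$. By lemma \ref{spstep},
\begin{equation}
\E f_{t+1}\le8\epsilon_t,\qquad \E|X_{t+1}-Y_t|\le4\epsilon_t+Cn\,\E f_t .
\label{induct}
\end{equation}
At $t=0$ the last term is absent, because symmetry of $P_0$ gives $\tilde w_\nu=w_\nu=0$. At this step $B_\nu$ is a constant, and it is smaller than $1$ since $v_\nu$ is symmetric and not identically zero. Thus $\epsilon_0\le e^{-cn}$.

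Now let $t\ge1$, and assume that $\E f_t\le n^{-3}$ and $\E|X_t-Y_{t-1}|\le n^{-1}$. Apply lemma \ref{step}(d) to $Y_{t-1}$, using $\lambda\le\sqrt n$. For large $n$ it shows that either $1-Q_t\ge cn^{-1/2}$ or $M_t\ge1/2$.

In the first case, (\ref{sp2}) gives
\[
\E B_\nu\le1-c(1-Q_t^2)+C\,\E f_t\le1-cn^{-1/2}.
\]
The $B_\nu$ are independent, so $\epsilon_t\le e^{-c\sqrt n}$.

In the second case, (\ref{sp2}) and lemma \ref{step}(a) give $\E\tilde w_\nu\ge r\tau M_t^2-Cn^{-3}\ge c$. The $\tilde w_\nu$ are independent and bounded, so Hoeffding's inequality yields
\begin{equation}
\epsilon_t\le\E\min\{1,e^{-2\tilde S}\}\le e^{-cn}.
\label{hoeff}
\end{equation}

In both cases the constants are independent of $t$. For large $n$, (\ref{induct}) therefore restores the two assumptions at time $t+1$. By induction $\epsilon_t\le e^{-c\sqrt n}$ for all $t$, and (\ref{induct}) proves the theorem. The estimates are unchanged when there are $n+1$ incoming interactions.
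\proofend

We record one consequence. By (\ref{sp1}), $1-X_{\rm new}\le6\min\{1,e^{-2\tilde S}\}$, and (\ref{hoeff}) only requires $M_t$ to be bounded away from zero. Hence for each fixed $c_0>0$ there is $c>0$ such that, for large $k$,
\begin{equation}
M_t\ge c_0\quad\Longrightarrow\quad 1-M_{t+1}\le e^{-ck}\ \ {\rm and}\ \ 1-\hat M_{t+1}\le e^{-ck}.
\label{absorb}
\end{equation}

\section{The dynamical transition of the biased Sourlas code}
\label{transition}

From now on $\delta=\kappa/n$, with $\kappa>0$ fixed. This is the scale on which the bias is just able to start the decoding. The code, the channel and the decoder enter through two numbers,
\begin{equation}
\fl a=\gamma(m\beta),\qquad b=\gamma(\beta_p),\qquad{\rm where}\quad \gamma(s)=\kappa\tanh^2(s)\tanh^2(s\theta).
\end{equation}
For $a>0$ define
\begin{equation}
\fl g_0(a)=0,\qquad g_{t+1}(a)=g_t(a)^2+a,\qquad G(a)=\lim_{t\to\infty}2^{-t}\log g_t(a).
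\end{equation}
The function $G$ vanishes for $a\le1/4$ and is positive for $a>1/4$. It is half the Green function of the Mandelbrot set, restricted to the positive axis \cite{DH}. Let
\begin{equation}
D=2G(\sqrt{ab})-G(a).
\end{equation}

\subsection{Results}

\begin{theorem}
\label{thmphase}
Fix $\beta,m,\theta,p,\kappa$ and $P_0$. There are $c,C,k_0$ such that the following holds for $k\ge k_0$, with $T=C\log\log k$.
\begin{itemize}
\item[(R)] \emph{Retrieval phase.} If $D>0$, then $1-\hat M_t\le e^{-ck}$ and $\rho_t\le e^{-ck}$ for all $t\ge T$.
\item[(P)] \emph{Polarized phase.} If $D<0$, then $|\hat M_t|\le Ck^{-1/2}$ for all $t\ge1$. For all $t\ge T$,
\[
|\hat M_t|\le Ck^{-3/2},\qquad 1-\hat Q_t\le Ck^{-1/2},\qquad |\rho_t-1/2|\le Ck^{-1/2}.
\]
\item[(U)] \emph{Unpolarized phase.} If $a<1/4$ and $ab<1/16$, then $\hat Q_t\le C/k$ for all $t\ge1$.
\end{itemize}
\end{theorem}

In phase (P) the decoder becomes nearly certain of almost every bit, and is wrong about half of them. In phase (U) almost all beliefs stay close to $1/2$; we make no claim there about the signs of these small magnetizations. To draw the boundary of phase (R), define
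\begin{equation}
\fl \Gamma(a)=\frac1{16a}\quad(a\le1/4),\qquad \Gamma(a)=\frac1a\Big[G^{-1}\Big(\frac{G(a)}2\Big)\Big]^2\quad(a>1/4).
\end{equation}
The next lemma is proved in \ref{appgamma}.

\begin{lemma}
\label{gamma}
We have $D>0$ if and only if $b>\Gamma(a)$. We have $D<0$ if and only if $a>1/4$ and $b<\Gamma(a)$. On $[1/4,\infty)$ the function $\Gamma$ increases strictly and continuously from $1/4$ towards $1$, and $\Gamma(a)<a$ for $a>1/4$.
\end{lemma}

The dynamical transition $p_d(m)$ is therefore the solution $p$ of
\begin{equation}
\gamma(\beta_p)=\Gamma(\gamma(m\beta)),
\label{line}
\end{equation}
with $p_d(m)=0$ if there is none. Call a decoder \emph{local} if its estimate of each bit depends only on the data within a distance independent of $N$, and possibly on independent randomness. Damped and time averaged BP, with parallel updates and any fixed number of iterations, are examples.

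\begin{corollary}
\label{cor}
Suppose that $\gamma(\beta)>1/4$. Define $m_*\in(0,1)$ and $p_*\in(0,\frac12)$ by
\begin{equation}
\gamma(m_*\beta)=\frac14,\qquad \gamma(\beta_{p_*})=\frac14 .
\end{equation}
For fixed $p$ and $m$ and all sufficiently large $k$:
\begin{itemize}
\item[(i)] If $p<p_d(m)$, SP retrieves the message as in (R). If $p>p_d(m)$, then $|\hat M_t|\le Ck^{-1/2}$ at all times.
\item[(ii)] The function $p_d$ has its unique maximum $p_*$ at $m_*$. For $p_d(1)<p<p_*$, BP is in phase (P), while SP at the same temperature with $m=m_*$ is in phase (R).
\item[(iii)] If $p>p_*$, every local decoder has bit error rate at least $\frac12-Ck^{-1/2}$.
\end{itemize}
\end{corollary}

The optimal value $m_*$ depends on the code and on $\beta$, but not on the channel. For a given $p<p_*$, lemma \ref{gamma} shows that the values of $m$ in phase (R) form an interval containing $m_*$. Its lower end $m_-$ is given by
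\begin{equation}
\gamma(m_-\beta)\,\gamma(\beta_p)=\frac1{16}.
\label{mminus}
\end{equation}
If $p>p_d(1)$, the interval also has an upper end below $1$, given by (\ref{line}).

SP thus lowers the required signal strength $b$ from $\Gamma(\gamma(\beta))$ to $1/4$. The gain is a factor smaller than $4$, which tends to $4$ as $\gamma(\beta)\to\infty$. As a numerical example, for $\beta=5$, $\theta=1.5$ and $\kappa=1$ one finds $p_d(1)\approx0.117$, $p_*\approx0.188$ and $m_*\approx0.147$.

\subsection{The first iterations}

\begin{lemma}
\label{early}
For each fixed $t\ge1$, as $n\to\infty$,
\begin{equation}
\fl nM_t\to\frac{g_t(\sqrt{ab})}{r\tau},\qquad nA_t\to\frac{g_t(\sqrt{ab})}{r\tau},\qquad nQ_t\to\frac{g_t(a)}{\tau^2}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Run BP at inverse temperature $y$ on the same tree, starting from zero. The rule (\ref{bp}) is Lipschitz in each of its $2n$ incoming magnetizations. By theorem \ref{thmfreeze}, the mean distance between the two magnetizations at time $t$ is at most $(Cn)^te^{-c\sqrt n}$. We may therefore assume that $X_t$ is the BP message.

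If $X_t$ is nonzero with probability $\pi_t$, then $\pi_0=0$ and $\pi_{t+1}\le\delta+n\pi_t^2$. So $\pi_t=O(1/n)$. The number $K$ of nonzero terms in $S$ is a sum of independent indicators with mean $O(1/n)$, and hence $\E K(K-1)=O(n^{-2})$. On the event $K\le1$, the function $\tanh^j$ is additive over the terms of $S$. Thus, uniformly in $j\ge1$,
\[
\E X_{t+1}^j=\E\tanh^j(y\Theta)+n\tau^j\,\E J^j\,(\E X_t^j)^2+O(n^{-2}).
\]
For odd $j$, and for $j=2$, this reads
\begin{eqnarray*}
n\E X_{t+1}^j=\kappa r_\theta\tau_\theta^j+r\tau^j(n\E X_t^j)^2+O(1/n),\\
nQ_{t+1}=\kappa\tau_\theta^2+\tau^2(nQ_t)^2+O(1/n).
\end{eqnarray*}
Since $\kappa r\tau r_\theta\tau_\theta=\sqrt{ab}$ and $\kappa\tau^2\tau_\theta^2=a$, the limits of $nM_t$ and $nQ_t$ follow. Induction on $t$ also gives $|n\E X_t^j|\le nM_t+O(1/n)$ uniformly in odd $j$, which yields the limit of $nA_t$.
\proofend

\subsection{Later iterations}

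Lemma \ref{early} does not reach the times at which the messages become of order one. From there on, estimates up to constant factors suffice, since the growth is doubly exponential. Put $\lambda_t=\sqrt n\,Q_t$. Lemma \ref{step} and theorem \ref{thmfreeze} give, for all $t\ge0$,
\begin{eqnarray}
A_{t+1}\le C\,\frac{\delta+nA_t^2}{1+\lambda_t},\label{RA}\\
c\min\{1,\delta+\lambda_t^2\}\le Q_{t+1}\le C(\delta+\lambda_t^2+n^2M_t^4).\label{RQ}
\end{eqnarray}
The errors $e^{-c\sqrt k}$ have been absorbed because $\delta=\kappa/n$. The same bounds hold for $\hat A_{t+1}$ and $\hat Q_{t+1}$. In particular, for $t\ge1$ we have $Q_t\ge c/n$ and $\delta\le C\lambda_t^2$. If $t\ge1$ and $nM_t^2\ge Q_t$, then $nM_t^2/(1+\lambda_t)\ge cn^{-3/2}$, so the error can also be absorbed in
\begin{equation}
M_{t+1}\ge c\min\Big\{1,\frac{nM_t^2}{1+\lambda_t}\Big\}.
\label{RM}
\end{equation}

The two signal to noise ratios
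\begin{equation}
\Lambda_t=\frac{nM_t^2}{Q_t},\qquad U_t=\frac{nA_t^2}{Q_t}
\end{equation}
have by lemma \ref{early} the same limit $\ell_t$ as $n\to\infty$, and
\begin{equation}
\ell_t=\frac{g_t(\sqrt{ab})^2}{r^2g_t(a)},\qquad \lim_{t\to\infty}2^{-t}\log\ell_t=D .
\label{ell}
\end{equation}
In the following proofs we first fix the constants in (\ref{RA})--(\ref{RM}), then a time $t_0$, and finally $k_0$.

\medskip
\noindent{\it Proof of theorem \ref{thmphase}(R).}
We claim that there is $c_1\in(0,1]$ such that, for $t\ge1$,
\begin{equation}
\Lambda_t\ge1\quad\Longrightarrow\quad\Lambda_{t+1}\ge c_1\min\{n,\Lambda_t^2\}.
\label{square}
\end{equation}
If the minimum in (\ref{RM}) equals $1$, then $\Lambda_{t+1}\ge nM_{t+1}^2\ge cn$. Otherwise, if $\lambda_t\ge1$, then
\[
\Lambda_{t+1}\ge nM_{t+1}^2\ge cn^3M_t^4/\lambda_t^2=c\Lambda_t^2 .
\]
If instead $\lambda_t<1$, then (\ref{RQ}) and $\delta\le C\lambda_t^2$ give
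\[
\Lambda_{t+1}\ge\frac{cn^3M_t^4}{\lambda_t^2+n^2M_t^4}\ge c\min\{\Lambda_t^2,n\}.
\]
This proves (\ref{square}).

Since $D>0$, (\ref{ell}) provides $t_0$ such that $c_1\Lambda_{t_0}\ge2$ for all large $n$. By (\ref{square}), $c_1\Lambda_t$ is then at least squared in each step until $\Lambda_t\ge c_1n$. This takes $O(\log\log n)$ steps. At that time $M_t^2\ge c_1Q_t$, so
\[
\frac{nM_t^2}{1+\lambda_t}\ge\frac{c_1nQ_t}{1+\sqrt n\,Q_t}\ge c\min\{nQ_t,\sqrt n\}\ge c .
\]
By (\ref{RM}), $M_{t+1}\ge c$. Repeated use of (\ref{absorb}) gives the bound on $1-\hat M$ at all later times. Finally $\rho_t\le\Pr(\hat X_t\le0)\le1-\hat M_t$.
\proofend

\noindent{\it Proof of theorem \ref{thmphase}(P).}
We have $(1+\lambda)^2\min\{1,\lambda^2\}\ge\lambda^2$. Hence (\ref{RA}) and (\ref{RQ}) imply, for $t\ge1$ and some $C_1\ge1\ge c_1>0$,
\begin{equation}
\fl U_{t+1}\le C_1\big[(nQ_t)^{-2}+U_t^2\big],\qquad nQ_{t+1}\ge c_1\min\{n,(nQ_t)^2\}.
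\label{trap}
\end{equation}
Put $\varepsilon=1/(4C_1)$, and choose $K\ge2/c_1$ with $C_1K^{-2}\le\varepsilon/2$. For large $n$, (\ref{trap}) preserves the region $U_t\le\varepsilon$, $nQ_t\ge K$. Since $D<0$, we have $\ell_t\to0$ and $G(a)>0$, so also $g_t(a)\to\infty$. By lemma \ref{early} the region is entered at a time $t_0$ independent of $n$.

For $t\ge t_0$, the version of (\ref{RA}) for beliefs gives
\begin{equation}
|\hat M_{t+1}|\le C\,\frac{\delta+U_tQ_t}{1+\sqrt n\,Q_t}\le Cn^{-1/2}.
\label{hatM}
\end{equation}
For $t<t_0$ it gives $\hat M_{t+1}=O(1/n)$, by lemma \ref{early}.

After $t_0$ the quantity $c_1nQ_t\ge2$ is at least squared in each step until $Q_t\ge c_1$, and the latter bound then persists. From that time on,
\[
2C_1U_{t+1}\le\max\{Cn^{-2},(2C_1U_t)^2\},\qquad 2C_1U_t\le1/2 .
\]
So after $O(\log\log n)$ steps in total we have $Q_t\ge c_1$ and $U_t\le Cn^{-2}$ for good. The first inequality in (\ref{hatM}) now gives $|\hat M_{t+1}|\le Cn^{-3/2}$. Lemma \ref{step}(d) and theorem \ref{thmfreeze} give $1-\hat Q_{t+1}\le Cn^{-1/2}$. The bound on the bit error rate follows from
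\[
|1-2\rho_t-\hat M_t|\le\E(1-|\hat X_t|)\le1-\hat Q_t .
\]
\proofend

\noindent{\it Proof of theorem \ref{thmphase}(U).}
The inequalities $r\tau n|M_t|\le1/2$ and $\tau^2nQ_t\le1/2$ hold at $t=0$. If they hold at time $t$, then lemma \ref{step}(e) and theorem \ref{thmfreeze} give
\[
r\tau n|M_{t+1}|\le\sqrt{ab}+\frac14+o(1),\qquad \tau^2nQ_{t+1}\le a+\frac14+o(1),
\]
with $o(1)$ uniform in $t$. Both right sides are below $1/2$ for large $n$. So the inequalities hold at all times, and (\ref{RQ}) for beliefs gives $\hat Q_t\le C/n$.
\proofend

\noindent{\it Proof of corollary \ref{cor}.}
We start with (iii). If $p>p_*$ then $b<1/4$. Apply theorem \ref{thmphase} with $m=1$ and inverse temperature $\beta_p$, for which $a=b$ and (U) holds. On the tree this algorithm computes the exact posterior mean of $\xi_i$ given the data within the depth it has explored. Any estimate $\hat\xi_i\in[-1,1]$ based on these data therefore satisfies
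\[
|\E\,\xi_i\hat\xi_i|\le\E|\hat X_t|\le\hat Q_t^{1/2}\le Ck^{-1/2},
\]
whatever the depth. This proves (iii).

For (i), $p<p_d(m)$ means $b>\Gamma(a)$, which is phase (R). If $b<\Gamma(a)$, we use (P) when $a>1/4$ and (U) when $a<1/4$. When $a=1/4$ we have $b<1/4$, and the last display applies to the SP belief itself.

For (ii), $\Gamma$ has its unique minimum $1/4$ at $a=1/4$, while $\gamma(m\beta)$ increases with $m$ and $\gamma(\beta_p)$ decreases with $p$. The remaining assertion follows from lemma \ref{gamma}.
\proofend

\section{Discussion}

For the biased $3$-spin code at large connectivity, we have proved that finite temperature SP shifts the dynamical transition, as was found numerically at $k=4$ in \cite{WK}. With the best $m$ the shift closes the whole gap to the threshold of Bayes optimal BP, and no local decoder goes further.

The mechanism is an exchange of one temperature for another. At low temperature, BP amplifies the random part of its messages faster than the part aligned with the message. SP freezes each state and weighs the states at inverse temperature $m\beta$. The value $m_*$ is the largest for which the quadratic map governing $Q_t$ does not escape, so it leaves the signal as much amplification as possible without any competitor.

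The low bit error rate was used in \cite{WK} as indirect evidence that SP approximates the Boltzmann marginals. In our regime this inference is correct. We show in \ref{appstatic} that, for every fixed $\beta$ and $p$, the Boltzmann measure is concentrated at overlap $1-O(k^{-1/2})$ with the message. The beliefs in phase (R) thus have mean error $O(k^{-1/2})$, and the failures in phases (P) and (U) are purely dynamical.

The formulas are not controlled at small connectivity. For the parameters of \cite{WK}, namely $\kappa=0.6$, $\theta=1.5$ and $\beta=5$, equation (\ref{mminus}) gives $m_-\approx0.15$ at $p=0.07$. This lies inside the range $m\le0.2$ in which the drop to the retrieval state was seen. On the other hand (\ref{line}) gives $p_d(1)\approx0.07$, well above the value $0.028$ observed for undamped BP.

Two questions remain close at hand. One is how many samples per survey are needed to keep the threshold $p_*$. The other is where damped and time averaged BP fall in the phase diagram: corollary \ref{cor}(iii) bounds their threshold by $p_*$, but does not determine it.

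\appendix

\section{Estimates for one step of belief propagation}
\label{appstep}

We prove lemma \ref{step}. Write $w$ for one of the $w_\nu$, and $\Delta=\sum_\nu\E w_\nu$. The series for $\tanh^{-1}$ gives
\begin{equation}
\E w=r\sum_{j\ {\rm odd}}\frac{\tau^j}{j}(\E X^j)^2 .
\end{equation}
Since $|\E X^j|\le Q$ for $j\ge3$, we get $r\tau M^2\le\E w\le C(M^2+Q^2)$. Also $\tau^2Q^2\le\E w^2\le y^2Q^2$. As $w$ is $J$ times a variable independent of $J$, its variance is at least $(1-r^2)\E w^2$. Similarly, the variance of $\Theta$ is at least $c\delta$.

\paragraph{Removing the symmetry term by term.}
Multiply each term of $S$ by an independent fair sign. The resulting sum is symmetric. Now remove the signs one at a time, as in Lindeberg's replacement argument, starting with the field. For a bounded odd function $F$ this gives
\begin{eqnarray}
\E F(S)=\frac{\delta r_\theta}2\,\E[F(R_0+y\theta)-F(R_0-y\theta)]\nonumber\\
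\qquad\qquad+\frac12\sum_\nu\E[F(R_\nu+w_\nu)-F(R_\nu-w_\nu)].
\label{tele}
\end{eqnarray}
Here $R_\nu$ is the sum of all the other terms at that stage, and is independent of $w_\nu$.

Let $R$ be $S$ or any of the $R_\nu$, including $R_0$. It is a sum of independent, uniformly bounded terms. Its mean lies in $[0,\Delta+y\theta]$, and its variance lies between $c\lambda^2$ and $C(1+\lambda^2)$. For $\lambda\ge1$, the Berry--Esseen theorem \cite{Feller} shows that its distribution function is uniformly within $C/\lambda$ of the Gaussian one with the same mean and variance. Every unit interval therefore has probability at most $C/(1+\lambda)$, and
\begin{equation}
\E\sech^2R\le\frac C{1+\lambda}.
\label{upper}
\end{equation}

By Chebyshev's inequality and $\E S\ge\Delta$, we can fix $K$ so large that $\Delta>K(1+\lambda)$ implies $\E Y\ge3/4$. In the opposite case we claim that
\begin{equation}
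\Delta\le K(1+\lambda)\quad\Longrightarrow\quad\E\sech^2R\ge\frac c{1+\lambda}.
\label{lower}
\end{equation}
Indeed, for $\lambda\ge1$ the mean of $R$ is then a bounded number of standard deviations. For $\lambda\ge L\ge1$, the Gaussian mass of $[-L,L]$ is thus at least $cL/\lambda$, with $c$ independent of $L$. Fix $L$ so large that this exceeds the Berry--Esseen error by at least $1/\lambda$. This proves (\ref{lower}) for $\lambda\ge L$. For $\lambda<L$ we have $\E R^2\le C$, and (\ref{lower}) follows from Markov's inequality. Taking $R=S$ in (\ref{upper}) and (\ref{lower}) proves (d).

\paragraph{The first moment.}
For $x=\tanh R$ and $u=\tanh w$,
\begin{equation}
\frac12\left[\frac{x+u}{1+xu}-\frac{x-u}{1-xu}\right]=\frac{u(1-x^2)}{1-u^2x^2}.
\label{odd}
\end{equation}
Insert this in (\ref{tele}) with $F=\tanh$, and expand in $u=\tau JXX'$. With $x_\nu=\tanh R_\nu$ we obtain
\begin{equation}
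\fl \E Y=\delta r_\theta\tau_\theta\,\E\frac{1-x_0^2}{1-\tau_\theta^2x_0^2}+r\sum_\nu\sum_{j\ {\rm odd}}\tau^j(\E X^j)^2\,\E[x_\nu^{j-1}(1-x_\nu^2)].
\label{exact}
\end{equation}
Every term is nonnegative. If $\Delta\le K(1+\lambda)$, keep the terms with $j=1$ and use (\ref{lower}). Otherwise $\E Y\ge3/4$. This proves (a).

\paragraph{Higher odd moments.}
For odd $j$ and fixed $x\in(-1,1)$, let
\[
\phi(u)=\frac12\left[\Big(\frac{x+u}{1+xu}\Big)^j-\Big(\frac{x-u}{1-xu}\Big)^j\right]=\sum_{l\ {\rm odd}}\phi_l\,u^l .
\]
Both fractions map the complex unit disc into itself. By (\ref{odd}),
\[
|\phi(u)|\le j\,\frac{1-x^2}{1-|u|^2}\qquad(|u|<1).
\]
Cauchy's estimate on the circle $|u|=\sqrt\tau$ gives $|\phi_l|\le Cj(1-x^2)\tau^{-l/2}$. For $F=\tanh^j$, the term $\nu$ of (\ref{tele}) is therefore bounded in absolute value by
\[
r\sum_{l\ {\rm odd}}\E|\phi_l|\,\tau^l(\E X^l)^2\le Cj\,A^2\,\E\sech^2R_\nu\sum_ll^2\tau^{l/2}.
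\]
The field term is at most $\delta\,\E|\phi(\tau_\theta)|\le Cj\delta\,\E\sech^2R_0$. Now (\ref{upper}) proves (b).

\paragraph{The second moment.}
We have
\[
\E Y^2\le\E S^2\le C(\delta+\lambda^2+\Delta^2),\qquad \Delta\le C(nM^2+\lambda^2).
\]
This gives the upper bound in (c) if $\lambda\le1$, and for $\lambda>1$ that bound is trivial.

For the lower bound, put $V=\E S^2\ge c(\delta+\lambda^2)$. Independence and boundedness of the terms give $\E S^4\le C(V+V^2)$. By the Cauchy--Schwarz inequality,
\[
\E Y^2\ge c\,\E\frac{S^2}{1+S^2}\ge\frac{cV^2}{V+\E S^4}\ge\frac{cV}{1+V},
\]
which completes (c).

\paragraph{Small messages.}
Under the assumptions of (e), every $R_\nu$ and every partial sum of $S$ has second moment $O(1/n)$. The terms with $j\ge3$ in (\ref{exact}) then total at most $CnQ^2\max_\nu\E x_\nu^2=O(n^{-2})$. This gives the first assertion.

For the second, let $x=\tanh R$, where $R$ is now a partial sum of $S$, and let $u=\tanh w$ for the next term $w$. Since $(1+xu)^{-2}\ge1-2xu$,
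\[
\fl \tanh^2(R+w)=1-\frac{(1-x^2)(1-u^2)}{(1+xu)^2}\le x^2+u^2+2x(1-x^2)\,u(1-u^2).
\]
Here $x$ and $u$ are independent, and $\E u^2=\tau^2Q^2$. Moreover $|\E x(1-x^2)|=O(n^{-1/2})$ and $|\E u(1-u^2)|\le M^2+Q^2=O(n^{-2})$. Starting from $\E\tanh^2(y\Theta)=\delta\tau_\theta^2$ and adding the $n$ terms proves (e).
\proofend

\section{The shape of the transition line}
\label{appgamma}

We prove lemma \ref{gamma}. Write $g_t=g_t(a)$. For $t\ge1$,
\[
2^{-t-1}\log g_{t+1}-2^{-t}\log g_t=2^{-t-1}\log(1+a/g_t^2),\qquad g_t\ge a .
\]
So the limit $G(a)$ exists, and $G(a)=\frac12\log a+O(1/a)$ as $a\to\infty$. If $a\le1/4$, then $a\le g_t\le1/2$ and $G(a)=0$. If $a>1/4$, then $g_{t+1}-g_t\ge a-1/4$, so $g_t\to\infty$ and $G(a)>0$. In this range $G$ is real analytic, because the Green function is harmonic outside the Mandelbrot set \cite{DH}.

Let $\Psi(s)=G(e^s)$ and $s_0=-\log4$. Each $g_t$ is a polynomial with nonnegative coefficients, so $\log g_t(e^s)$ is convex, and hence so is $\Psi$. On $(s_0,\infty)$ the function $\Psi$ is not affine: by its asymptotics it would equal $s/2$, which is negative near $s_0$. Being analytic there, it is strictly convex and strictly increasing on $[s_0,\infty)$.

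With $s=\log a$ and $s'=\log b$,
\[
D=2\Psi\Big(\frac{s+s'}2\Big)-\Psi(s).
\]
If $s\le s_0$, then $D\ge0$, with strict inequality exactly when $ab>1/16$.

Let $s>s_0$. Then $D$ is nondecreasing in $s'$, and strictly increasing once $(s+s')/2\ge s_0$. At $s'=s$ it equals $\Psi(s)>0$. At $s'=s_0$ it is negative, by strict convexity. So it has a unique zero $s'=\log\Gamma(a)$, which lies in $(s_0,s)$. At this zero
\[
\frac{\partial D}{\partial s}=\Psi'\Big(\frac{s+s'}2\Big)-\Psi'(s)<0,\qquad \frac{\partial D}{\partial s'}>0 ,
\]
so $\Gamma$ is continuous and strictly increasing. The bounds $1/4<\Gamma(a)<a$ give continuity at $a=1/4$. Finally, $D=s'/2+o(1)$ as $s\to\infty$, uniformly in $s'\ge s_0$, so $\Gamma(a)\to1$.
\proofend

\section{The Boltzmann measure at large connectivity}
\label{appstatic}

Fix a configuration $\sigma$ with overlap $q=N^{-1}\sum_i\xi_i\sigma_i$. The sum $\sum_\nu J_\nu\sigma_{\nu_1}\sigma_{\nu_2}\sigma_{\nu_3}$ has mean $(kN/3)(rq^3+o(1))$, uniformly in $\sigma$. It changes by at most $4$ if two sockets of the matching are exchanged or one noise bit is flipped. By Azuma's inequality, it deviates from its mean by more than $C\sqrt k\,N$ with probability at most $4^{-N}$.

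A union bound over $\sigma$, together with $1-q^3\ge\frac34(1-q)$, shows that with probability tending to one
\[
H(\sigma)-H(\xi)\ge\frac{rk}4(1-q)N-C\sqrt k\,N\qquad\mbox{for all }\sigma .
\]
The fields, which contribute at most $2\theta N$, are included in the last term. There are only $2^N$ configurations. For a sufficiently large constant $C'$, those with $1-q\ge C'k^{-1/2}$ therefore have exponentially small total Boltzmann weight.
\proofend

\end{document}
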